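\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\ctwo}{c_{2}}
\newcommand{\cfrob}{c_{\mathrm F}}
\newcommand{\nucpow}{\mathfrak n}
\newcommand{\eps}{\varepsilon}
\newcommand{\tp}{^{\mathsf T}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\MaxSE}{\operatorname{MaxSE}}
\newcommand{\MeanSE}{\operatorname{MeanSE}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title{A Determinant Proof of the Factorization Cost Bounds\\
for Pure-DP Continual Counting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
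Bhowmik and Hasan (arXiv:2607.28703) proved that the factorization costs
\(\cfrob(T_n)\) and \(\ctwo(T_n)\) of the prefix-sum matrix have order
\((\log(n+1))^{3/2}\) over all real factors of any finite inner dimension.
We give a simpler proof.  Averaging \(T_n\) over \(s\times s\) blocks leaves
a triangular matrix \(X\), so \(\det(I+X)\) can be read off the diagonal.
Every factorization of \(T_n\) bounds the same determinant from above.
Taking logarithms, adding over \(s\), and applying H\"older's inequality
gives the lower bound.  The one auxiliary fact is a classical determinant
inequality, proved here by a cofactor expansion.  No widths, Hardy inequality,
or probability are needed, and all \(n\geq1\) are treated at once.  The
lower constant improves from about \(5.4\times10^{-5}\) to \(1/90\).
\end{abstract}

\section{Introduction}

In continual counting, the running totals of a private stream \(x\in\R^n\)
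are to be published~\cite{dnpr,css}.  They are the entries of \(T_nx\), where
\[
  T_n(i,j)=\mathbf 1\{j\leq i\},\qquad 1\leq i,j\leq n.
\]
Each factorization \(T_n=LR\) defines a matrix mechanism~\cite{li}, which
outputs \(L(Rx+Z)\) for a vector \(Z\) of Laplace noise.  The best mean and
maximum squared errors of such mechanisms are determined by two costs of
Arkhipov and Kalinin~\cite{ak}:
\begin{equation}
  \cfrob(T_n)=\inf_{T_n=LR}\frac{\norm L_{\mathrm F}}{\sqrt n}\norm R_{1\to1},
  \qquad
  \ctwo(T_n)=\inf_{T_n=LR}\norm L_{2\to\infty}\norm R_{1\to1}.
  \label{eq:costs}
\end{equation}
Here \(L\in\R^{n\times r}\) and \(R\in\R^{r\times n}\), and \(r\) is any
positive integer.

Arkhipov and Kalinin found the order of both costs for \(0/1\) factors and
asked about real ones.  Bhowmik and Hasan~\cite{bh} answered the question by
estimating how well subspaces of each dimension approximate the columns of
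\(T_n\).  This paper reaches their theorem by a shorter route, whose only
input about \(T_n\) is the determinant of a triangular matrix.

\subsection{Results}

The main statement is Theorem~1.1 of~\cite{bh}, with numerical constants.

\begin{theorem}[Order of the two costs]
\label{thm:main}
For every \(n\geq1\),
\[
  \tfrac1{90}(\log(n+1))^{3/2}
  \leq\cfrob(T_n)\leq\ctwo(T_n)\leq
  5(\log(n+1))^{3/2}.
\]
\end{theorem}

\begin{corollary}[Optimized squared errors]
\label{cor:error}
For every \(\eps>0\), the infima of \(\MaxSE\) and of \(\MeanSE\) over the
\(\eps\)-DP Laplace matrix mechanisms for \(T_n\) are both
\(\Theta(\eps^{-2}\log^3(n+1))\).
\end{corollary}

As in~\cite{bh}, we view a factorization as a finite sum of rank-one
\emph{atoms}, each with a \emph{weight}:
\begin{equation}
  T_n=\sum_{q=1}^{r}u_qv_q\tp,
  \qquad
  \lambda_q=\norm{u_q}_2\norm{v_q}_1.
  \label{eq:atoms}
\end{equation}
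Let \(\nucpow_p(T_n)\) be the infimum of \(\sum_q\lambda_q^p\) over all such
sums.  A few extra lines also recover Theorem~1.3 of~\cite{bh}.

\begin{theorem}[Fixed-\(p\) orders]
\label{thm:phase}
For fixed \(0<p<1\), the order of \(\nucpow_p(T_n)\) is \(n\) if \(p<2/3\),
\(n\log(n+1)\) if \(p=2/3\), and \(n^{3p/2}\) if \(p>2/3\).
\end{theorem}

\subsection{The baseline that the proof improves on}
\label{sec:baseline}

The difficulty in Theorem~\ref{thm:main} is the estimate
\(\sum_q\lambda_q^{2/3}\gtrsim n\log(n+1)\).  Its proof in~\cite{bh} has four
parts.
\begin{enumerate}
\item The summed distance from the columns of \(T_n\) to any subspace of
  dimension \(k\leq n/16\) is bounded below.  This is done by contradiction,
  selecting well-spaced columns close to the subspace and applying Bessel's
  inequality to their differences.
\item The atoms are sorted by weight, and each tail sum is compared with one
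  of these widths.
\item The tails are combined by a reverse Hardy inequality, which is proved
  by dyadic grouping.
\item The resulting harmonic sum is estimated for \(n\geq32\), and smaller
  \(n\) are handled by a separate argument.
\end{enumerate}
Here the first two parts are replaced by a determinant and the third by a
change of variable in an integral.  No subspace is chosen and no atom is
sorted or discarded.  The harmonic sum remains, without the case distinction.

\subsection{Proof architecture}

For \(1\leq s\leq n\), let \(X_s\) be the matrix of averages of \(T_n\) over
complete \(s\times s\) blocks.  Appendix~\ref{sec:det} proves
\begin{equation}
  \boxed{\;
  (3/2)^{\lfloor n/s\rfloor}
  \leq\det(I+X_s)\leq
  \prod_q\bigl(1+\lambda_qs^{-3/2}\bigr).\;}
  \label{eq:key}
\end{equation}
The left inequality holds because \(X_s\) is triangular with diagonal entries
above \(1/2\).  The right one holds because averaging turns atom \(q\) into a
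matrix of rank at most one and spectral norm at most \(\lambda_qs^{-3/2}\).
Take logarithms and add over \(s\).  The left side gives order
\(n\log(n+1)\), while atom \(q\) contributes at most \(4\lambda_q^{2/3}\) on
the right.  H\"older's inequality finishes the lower bound
(Appendix~\ref{sec:lower}).  The upper bound is the binary tree, written as a
block recursion (Appendix~\ref{sec:upper}).

\subsection{Claim boundary}

The three asymptotic statements above are due to Bhowmik and Hasan.  The
contribution here is the proof through \eqref{eq:key}, together with the
better constant and the extension in Remark~\ref{rem:general}.  The proof of
Theorem~\ref{thm:main} does not rely on any of the cited papers.

\section{Related work and positioning}

\paragraph{Continual counting under pure differential privacy.}
The binary tree mechanism~\cite{dnpr,css} has squared error
\(O(\eps^{-2}\log^3n)\).  Arkhipov and Kalinin~\cite{ak} reduce its leading
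constant by recursively combining numerically optimized factors.  The plain
tree suffices here.

\paragraph{Lower bounds for factorizations.}
The known bounds for Euclidean sensitivity~\cite{mnt,huu} give
\(\Omega(\log n)\) for the costs \eqref{eq:costs}.  For \(0/1\) factors, the
exponent \(3/2\) follows from skew Bollob\'as inequalities~\cite{ak}.  Two
papers concurrent with~\cite{bh} nearly determine \(\ctwo(T_n)\) over the
reals.  Bulanek, Kumar, Meka, Nelson and Sarl\'os~\cite{bkmns} lose a factor
\(\log\log n\), using a martingale along paths of the dyadic tree.  Lin,
Mirrokni and Woodruff~\cite{lmw} lose \((\log\log n)^{3/2}\), using Haar
projections, the Schatten \(2/3\) quasi-norm, and a split of the rows of \(R\)
by numerical sparsity.  Their argument resembles ours in testing the atoms
against a spectral quantity at each scale and then adding over scales.

\paragraph{Lower bounds for all mechanisms.}
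Harrison and Leeman~\cite{hl} have since proved mean squared error
\(\Omega(\eps^{-2}\log^3(n\eps))\) for every \(\eps\)-DP mechanism, when
\(\eps\leq1\) and \(n\eps\) is large.  This stronger result implies the lower
order in Theorem~\ref{thm:main}.  Its proof uses clipped scores on a
four-ary tree, two martingale estimates, a telescoping potential, and group
privacy.  They also settle the expected \(\ell_\infty\) error under pure DP,
as do Bairaktari, Dahl and Larsen~\cite{bdl}.  Upadhyay~\cite{upadhyay} has
written an exposition of a lower-bound proof for private continual counting;
we have not examined that argument.

\paragraph{Determinants and nuclear representations.}
The conversion from widths to weights in~\cite{bh} comes from the theory of
approximation spaces~\cite{pietsch,hp}.  We use an older idea, Grothendieck's
estimation of a Fredholm determinant through a rank-one
expansion~\cite{grothendieck}.  The inequality we need, Lemma~\ref{lem:det}
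with \(C=I\), is known.  Writing \(|X|=(X\tp X)^{1/2}\), it follows from
Weyl's bound \(|\det(I+X)|\leq\det(I+|X|)\) and the inequality
\[
  \det(I+|X+Y|)\leq\det(I+|X|)\det(I+|Y|)
\]
of Rotfel'd~\cite{rotfeld} and Seiler and Simon~\cite{ss}.  For rank-one
summands a direct induction is enough.

\section{Preliminaries}

Logarithms are natural unless a base is shown.

\subsection{Norms and factorization costs}

We write \(\norm M_{2\to\infty}\) for the maximum \(\ell_2\) norm of a row of
\(M\), \(\norm M_{1\to1}\) for the maximum \(\ell_1\) norm of a column,
\(\norm M_{2\to2}\) for the spectral norm, and \(\norm M_{\mathrm F}\) for the
Frobenius norm.  A matrix \(L\) with \(n\) rows has
\(\norm L_{\mathrm F}^2\leq n\norm L_{2\to\infty}^2\), so
\begin{equation}
  \cfrob(T_n)\leq\ctwo(T_n).
  \label{eq:middle}
\end{equation}

\subsection{The mechanism and its errors}

This subsection is needed only for Corollary~\ref{cor:error}.  Given
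\(T_n=LR\), let \(Z\) have independent centered Laplace coordinates of scale
\(b=\norm R_{1\to1}/\eps\).  If \(\norm{x-x'}_1\leq1\), then
\(\norm{Rx-Rx'}_1\leq\eps b\), so the densities of \(Rx+Z\) and \(Rx'+Z\)
agree within a factor \(e^\eps\).  Thus \(L(Rx+Z)\) is
\(\eps\)-differentially private~\cite{dmns}.  Its error is \(LZ\) for every
\(x\), and \(\mathbb E[(LZ)_i^2]=2b^2\norm{L_{i,\cdot}}_2^2\).  The maximum and
the mean of these expectations over \(i\) are
\begin{equation}
  \MaxSE=\frac2{\eps^2}\norm L_{2\to\infty}^2\norm R_{1\to1}^2,
  \qquad
  \MeanSE=\frac2{n\eps^2}\norm L_{\mathrm F}^2\norm R_{1\to1}^2.
  \label{eq:errors}
\end{equation}

\section{Interpretation and limitations}

\subsection{Where the exponent comes from}

The vector of length-\(s\) block averages of \(w\) has Euclidean norm at most
\(s^{-1/2}\norm w_2\) and at most \(s^{-1}\norm w_1\).  The exponent \(3/2\)
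is the sum of these two rates.

The logarithm in \(\log\det\) keeps an atom from being counted at many
scales.  Scale \(s\) demands a total of order \(n/s\), and an atom of weight
\(\lambda\) supplies at most \(\log(1+\lambda s^{-3/2})\).  This is comparable
to \(\lambda^{2/3}/s\) when \(s\) is near \(\lambda^{2/3}\), and is much
smaller than \(\lambda^{2/3}/s\) far away on either side.  With \(t^{2/3}\) in
place of \(\log(1+t)\), the atom would be credited \(\lambda^{2/3}/s\) at every
scale, and the factor \(\log n\) would cancel.

\subsection{Mechanism and privacy scope}

The argument is about matrices, so its privacy consequence covers only
Laplace matrix mechanisms and the errors \eqref{eq:errors}.  It does not
reprove the bounds of~\cite{hl,bdl} for general mechanisms.  The constants
were rounded for ease of checking and are not sharp.

\subsection{Attribution}

The reduction to \(\sum_q\lambda_q^{2/3}\) by H\"older's inequality is taken
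from~\cite{bh} and also appears in~\cite{lmw}.  The determinant inequality and
the tree factorization are classical.  So is the device, familiar from the
theory of entire functions, of integrating \(\log(1+\lambda z)\) against a
power of \(z\) to obtain a power of \(\lambda\).  We know of no earlier use of
the block-average determinant \eqref{eq:key} to bound these costs.

\section{Conclusion}

The \((\log(n+1))^{3/2}\) lower bound for real factorizations of \(T_n\)
follows from estimating one triangular determinant in two ways at each block
length.  Adding over all lengths gives the critical case \(p=2/3\) and both
factorization costs.  The extreme lengths \(s=1\) and \(s=n\) give the other
two regimes of \(\nucpow_p(T_n)\).  The best leading constants are not
determined by this argument.

\appendix

\section{The determinant of the block averages}
\label{sec:det}

\begin{lemma}[One factor for each rank-one term]
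\label{lem:det}
Let \(C\in\R^{m\times m}\) have \(\norm C_{2\to2}\leq1\), and let
\(a_q,b_q\in\R^m\) for \(1\leq q\leq r\).  Then
\[
  \Bigl|\det\Bigl(C+\sum_{q=1}^ra_qb_q\tp\Bigr)\Bigr|
  \leq\prod_{q=1}^r\bigl(1+\norm{a_q}_2\norm{b_q}_2\bigr).
\]
\end{lemma}

\begin{proof}
Induct on \(r\), for all \(m\) at once; an empty determinant equals \(1\).
For \(r=0\), every eigenvalue of \(C\) has modulus at most \(1\).  Let
\(r\geq1\) and \(\mu=\norm{a_r}_2\norm{b_r}_2\).  Multiplying on the left and
right by orthogonal matrices preserves the hypothesis and both sides, so we
may assume \(a_rb_r\tp=\mu e_1e_1\tp\).  Put \(M=C+\sum_{q<r}a_qb_q\tp\).
Expansion along the first row gives
\[
  \det(M+\mu e_1e_1\tp)=\det M+\mu\det M',
\]
where \(M'\) is \(M\) without its first row and column.  This deletion does
not increase the norm of \(C\) or of any \(a_q\) or \(b_q\).  By induction,
both \(|\det M|\) and \(|\det M'|\) are therefore at most
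\(\prod_{q<r}(1+\norm{a_q}_2\norm{b_q}_2)\), and the claim follows.
\end{proof}

\begin{lemma}[One block length]
\label{lem:scale}
For every representation \eqref{eq:atoms} and every integer \(1\leq s\leq n\),
\begin{equation}
  \frac n{5s}\leq\sum_q\log\bigl(1+\lambda_qs^{-3/2}\bigr).
  \label{eq:scale}
\end{equation}
\end{lemma}

\begin{proof}
Let \(m=\lfloor n/s\rfloor\), and let \(A\in\R^{m\times n}\) average over
consecutive blocks:
\[
  (Aw)_k=\frac1s\sum_{j=(k-1)s+1}^{ks}w_j,\qquad 1\leq k\leq m.
\]
Cauchy--Schwarz in each block gives \(\norm{Au}_2\leq s^{-1/2}\norm u_2\).
Also \(\norm{Av}_2\leq\norm{Av}_1\leq s^{-1}\norm v_1\).

The entries of \(X_s=AT_nA\tp\) are the averages of the \(s\times s\) blocks
of \(T_n\).  Hence \(X_s\) is lower triangular, with diagonal entries
\((s+1)/(2s)>1/2\).  By Lemma~\ref{lem:det} with \(C=I\),
\[
  (3/2)^m\leq\det(I+X_s)
  =\det\Bigl(I+\sum_q(Au_q)(Av_q)\tp\Bigr)
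  \leq\prod_q\bigl(1+\lambda_qs^{-3/2}\bigr).
\]
Take logarithms, and use \(m\geq n/(2s)\) and \(\log(3/2)>2/5\).
\end{proof}

\section{The sum over block lengths and the factorization lower bound}
\label{sec:lower}

\begin{theorem}[Lower bound for real factors]
\label{thm:lower}
For every \(n\geq1\), every representation \eqref{eq:atoms} satisfies
\begin{equation}
  \sum_q\lambda_q^{2/3}\geq\frac{n\log(n+1)}{20}.
  \label{eq:critical}
\end{equation}
Hence every real factorization \(T_n=LR\) satisfies
\begin{equation}
  \frac{\norm L_{\mathrm F}}{\sqrt n}\norm R_{1\to1}
  \geq\Bigl(\frac{\log(n+1)}{20}\Bigr)^{3/2}.
  \label{eq:lower}
\end{equation}
\end{theorem}

\begin{proof}
For \(\lambda>0\), monotonicity and the substitution \(x=\lambda^{2/3}y\) give
\[
  \sum_{s\geq1}\log(1+\lambda s^{-3/2})
  \leq\int_0^\infty\log(1+\lambda x^{-3/2})\,dx
  =\lambda^{2/3}\int_0^\infty\log(1+y^{-3/2})\,dy
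  \leq4\lambda^{2/3}.
\]
For the last step, bound the integrand by \(\frac32\log(1/y)+y^{3/2}\) on
\((0,1]\) and by \(y^{-3/2}\) on \([1,\infty)\); these integrate to
\(\frac32+\frac25+2<4\).  Atoms of weight zero contribute nothing.  Adding
\eqref{eq:scale} over \(s=1,\ldots,n\) now yields
\[
  \frac n5\log(n+1)\leq\frac n5\sum_{s=1}^n\frac1s\leq4\sum_q\lambda_q^{2/3},
\]
which is \eqref{eq:critical}.

Given \(T_n=LR\), take the \(u_q\) to be the columns of \(L\) and the
\(v_q\tp\) to be the rows of \(R\).  Then
\(\sum_q\norm{u_q}_2^2=\norm L_{\mathrm F}^2\) and
\(\sum_q\norm{v_q}_1=\sum_{q,j}|R_{qj}|\leq n\norm R_{1\to1}\).  By H\"older's
inequality,
\[
  \sum_q\lambda_q^{2/3}
  \leq\Bigl(\sum_q\norm{u_q}_2^2\Bigr)^{1/3}\Bigl(\sum_q\norm{v_q}_1\Bigr)^{2/3}
  \leq n\Bigl(\frac{\norm L_{\mathrm F}}{\sqrt n}\norm R_{1\to1}\Bigr)^{2/3}.
\]
Comparing with \eqref{eq:critical} proves \eqref{eq:lower}.
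\end{proof}

\begin{remark}[Other triangular matrices and countable sums]
\label{rem:general}
The proof used only that each \(X_s\) is triangular with diagonal entries at
least \(1/2\).  So Theorem~\ref{thm:lower} holds for every lower-triangular
\(n\times n\) matrix whose entries on and below the diagonal are at least
\(1\).  It also holds for countably many atoms with entrywise convergent sum,
a case treated for \(T_n\) in~\cite{bh}: apply Lemma~\ref{lem:det} to the
partial sums and use continuity of the determinant.
\end{remark}

\section{The dyadic upper bound and the fixed-\texorpdfstring{\(p\)}{p} orders}
\label{sec:upper}

\begin{lemma}[Binary tree factorization]
\label{lem:upper}
For every \(n\geq1\), \(\ctwo(T_n)\leq5(\log(n+1))^{3/2}\).
\end{lemma}

\begin{proof}
Let \(L_0=R_0=(1)\).  With \(\mathbf 1\) the all-ones column of length
\(2^h\), define
\begin{equation}
  L_{h+1}=\begin{pmatrix}L_h&0&0\\0&L_h&\mathbf 1\end{pmatrix},
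  \qquad
  R_{h+1}=\begin{pmatrix}R_h&0\\0&R_h\\ \mathbf 1\tp&0\end{pmatrix}.
  \label{eq:tree}
\end{equation}
By induction, these are \(0/1\) matrices with \(L_hR_h=T_{2^h}\), and each row
of \(L_h\) and each column of \(R_h\) has at most \(h+1\) ones.  Take
\(h=\lceil\log_2n\rceil\), and keep the first \(n\) rows of \(L_h\) and the
first \(n\) columns of \(R_h\).  This shows \(\ctwo(T_n)\leq(h+1)^{3/2}\).
Finally, \(2^{h+1}<4n\leq(n+1)^2\) gives \(h+1\leq(2/\log2)\log(n+1)\), and
\((2/\log2)^{3/2}<5\).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:phase}]
Since \((1+t)^p\leq1+t^p\) for \(t\geq0\), we have \(p\log(1+t)\leq t^p\).
Lemma~\ref{lem:scale} then gives
\(\sum_q\lambda_q^p\geq\frac p5\,n\,s^{3p/2-1}\).  The choices \(s=1\) and
\(s=n\) give the lower orders \(n\) and \(n^{3p/2}\).  For \(p=2/3\), use
\eqref{eq:critical}.

For the upper orders, let \(h=\lceil\log_2n\rceil\) and \(N=2^h<2n\).  By
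\eqref{eq:tree}, the product \(L_hR_h\) has \(N\) atoms of weight \(1\) from
the base case and, for each \(0\leq k<h\), a further \(N/2^{k+1}\) atoms of
weight \(2^{3k/2}\).  Truncation to size \(n\) increases no weight, so
\[
  \nucpow_p(T_n)\leq N+\frac N2\sum_{k=0}^{h-1}2^{k(3p/2-1)}.
\]
The sum is \(O_p(1)\) for \(p<2/3\), equals \(h\) for \(p=2/3\), and is
\(O_p(N^{3p/2-1})\) for \(p>2/3\).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Combine \eqref{eq:lower}, \eqref{eq:middle} and Lemma~\ref{lem:upper}, noting
that \(20^{3/2}<90\).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:error}]
By \eqref{eq:errors}, the two infima equal \(2\ctwo(T_n)^2/\eps^2\) and
\(2\cfrob(T_n)^2/\eps^2\).  Apply Theorem~\ref{thm:main}.
\end{proof}

\end{document}
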